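# Near-Optimal Regret for Gaussian Kernel Density Mode-Seeking with Polylogarithmic Memory in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Mean-Shift was proposed as a mode-seeking method that forgets its data and still has no regret. Its regret bound needs a concave profile and so excludes the Gaussian kernel. We show that the goal can be reached for the Gaussian kernel in every fixed dimension, against the *global* mode. For any sequence of $N$ points fixed in advance, however widely spread, a randomized one-pass algorithm with $\mathrm{polylog}\,N$ memory and time per sample has, with high probability, regret $\sqrt{|I|}\,\mathrm{polylog}\,N$ on every time window $I$. Up to logarithmic factors, unlimited memory does no better. The result follows from a general theorem on low-memory online learning. That theorem replaces the number of experts by the number that receive profit in one round, and it allows each expert to be a continuous learning problem. The Epanechnikov kernel behaves differently: under the randomized Exponential Time Hypothesis, its best regret exponent at polylogarithmic time per sample is $1-\Theta(1/d)$ in dimension $d$.

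## 1. Introduction

The modes of a kernel density estimate (KDE) serve as cluster centers and as target positions [6][7]. After a linear change of coordinates that turns the bandwidth matrix into the identity, the unnormalized KDE of $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$ with profile $k$ is

$$\hat f(\mathbf y)=\frac1N\sum_{t=1}^N k_t(\mathbf y),\qquad k_t(\mathbf y)=k(\|\mathbf y-\mathbf x_t\|^2).\tag{1}$$

Mean-Shift climbs (1) and reads all the data at every step. Yuan and Li [21] sought an incremental method, which always has a current estimate and keeps a small state in place of the samples. One of their criteria was regret. If $\mathbf y_t$ is the estimate held just before $\mathbf x_t$ arrives, the regret on a time window $I$ is

$$\mathrm{Reg}(I)=\max_{\mathbf y\in\mathbb R^d}\sum_{t\in I}k_t(\mathbf y)-\sum_{t\in I}k_t(\mathbf y_t).\tag{2}$$

For their stochastic gradient Mean-Shift (SG-MS), they bound $\mathrm{Reg}([1,N])$ by $O(\log N)$ when $k$ is concave. But a nonnegative, nonincreasing, concave profile on $[0,\infty)$ is constant. For the Gaussian profile $k(u)=e^{-u}$, every deterministic algorithm, SG-MS included, has linear regret on some sequence (Proposition 3). This leaves open whether forgetting the data has a price in regret.

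Methods for nonconcave or kernel losses reach regret of order $\sqrt N$ on bounded domains [15][20]. They keep either the history or an expansion whose size grows with the domain. The low-memory algorithms for prediction with $M$ experts [16][3] reach regret about $\sqrt{MN}$ in polylogarithmic memory. If the experts are grid points, $M$ grows with both the spread of the data and the resolution, and no bound independent of the spread results. One also cannot simply maintain the mode, because even estimating its height to accuracy $N^{-1/2}$ takes $\Omega(\sqrt N)$ bits (Section 2.4).

We prove that, in fixed dimension, the price is at most polylogarithmic. For the Gaussian kernel and any sequence fixed in advance, our randomized algorithm uses $L=(d\log N)^{O(d)}$ memory and time per sample. With high probability,

$$\mathrm{Reg}(I)\le L\sqrt{|I|}\quad\text{for all windows }I$$

(Theorem 2). No distribution, separation or bound on the data is assumed. The algorithm is not a variant of the Mean-Shift recursion. It follows a small, changing set of regions and runs a local learner in each.

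The main work is a general theorem (Theorem 1). It concerns actions divided into arbitrarily many cells, of which at most $s$ receive profit in a round, with the profits fixed in advance. If a single cell can be learned with square-root regret, then polylogarithmically many cell learners suffice for regret of order $\sqrt{s|I|}$, up to logarithmic factors. This contains the oblivious memory–regret tradeoff of Peng and Rubinstein [16]. It also answers, for sparse profits, their question of whether structured losses allow better tradeoffs [16, Section 1.2].

The choice of kernel matters. For the piecewise linear (Epanechnikov) profile, we obtain the regret exponent $1-2/(d+4)$. Under the randomized Exponential Time Hypothesis, no fast algorithm improves it beyond $1-O(1/d)$ (Theorem 3).

Section 2 develops the general algorithm and analyzes it. Section 3 applies it to kernel densities and proves the lower bounds. Section 4 concludes.

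## 2. Cascaded Mode-Seeking

Let $N=2^n$ with $n\ge3$; other horizons are padded with empty rounds. A *dyadic* interval has the form $(i2^j,(i+1)2^j]$. Every interval in $[1,N]$ is the disjoint union of its maximal dyadic subintervals, of which there are at most $2n$.

The action set is a disjoint union of countably many *cells*, together with a null action of profit $0$. We make two assumptions.

- **(A1) Sparse profits.** For each $t$ there are a set $C_t$ of at most $s$ cells and a profit function $\phi_t$ with values in $[0,1]$ that vanishes outside these cells. The whole sequence is fixed in advance. The pair $(C_t,\phi_t)$ is revealed after the action of round $t$ is chosen.

We say that a cell $c$ is *hit* at time $t$ if $c\in C_t$. Let $V_I(c)$ be its number of hits in $I$, so that $\sum_cV_I(c)\le s|I|$. Put $\Phi_I(c)=\sup_{y\in c}\sum_{t\in I}\phi_t(y)$ and $\Lambda=10\ln(sN)$.

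- **(A2) Local routine.** There are a number $K\ge1$ and a routine that can be run on any cell $c$ during any dyadic interval $J$. It proposes an action in $c$ before each round of $J$. At the end it returns a number $\beta_J(c)$, determined by the data alone, with
$$\Phi_J(c)-\sqrt{V_J(c)}\le\beta_J(c)\le\Phi_J(c).$$
With probability at least $1-e^{-\Lambda}$, its proposals earn at least $\beta_J(c)-K\sqrt{V_J(c)}$ in total.

If every cell is a single action, (A2) holds with $K=1$ and the routine is a counter.

### 2.1. Algorithm

Fix a memory parameter $\mu\in[1,s]$ and set

$$K_1=K+5\sqrt\Lambda,\qquad K_2=4nK_1,\qquad \sigma=3\Lambda K_2,$$

$$B_j=2^{9+n-j}\sigma^2s,\qquad p_{j,\varepsilon}=2^{13}\mu\Lambda^{3/2}\sigma\varepsilon/B_{j-1}.\tag{3}$$

Here $\varepsilon$ ranges over the *slopes* $1,2^{-1},\dots,2^{-n}$. For $1\le j\le n$ we have $B_{j-1}\ge2^{10}\sigma^2s$. Since $\sigma\ge8\Lambda^{3/2}$, this gives $p_{j,\varepsilon}\le\mu/s\le1$.

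**Secured profit.** For a cell $c$, which we omit from the notation, define $D_J=0$ when $|J|=1$. For a dyadic $J$ with halves $J',J''$, define

$$D_J=\max\{D_{J'}+D_{J''},\ \beta_J-K_1\sqrt{V_J}\}.\tag{4}$$

For a general interval $I$, let $D_I$ be the sum of $D_J$ over its maximal dyadic subintervals.

**Levels.** The algorithm has levels $0,\dots,n$. In round $t$, level $j$ forms a distribution $\pi^j_t$ over actions, whose expected profit is $a^j_t$. Level $0$ always takes the null action. Different levels use independent randomness, and information flows only upward.

**Candidates.** A candidate at level $j\ge1$ is a triple $(c,u,\varepsilon)$, where $u$ is its birth time and $c\in C_u$. Its *balance* after round $t\ge u$ is

$$D_{(u,t]}(c)-\sum_{\tau=u}^t\big(a^{j-1}_\tau+\varepsilon\big)+\sigma\sum_{\tau\in[u,t]:\,c\in C_\tau}\xi_\tau.\tag{5}$$

The $\xi_\tau$ are independent standard normal variables private to the candidate. The candidate runs the local routine on every dyadic interval that starts after $u$. It can therefore maintain (5) with at most $n+1$ running routines and $O(n)$ further numbers.

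---

**Cascade**($N$, $s$, $\mu$, local routine)

**for** $t=1,\dots,N$ **do**

1. At each level $j\ge1$, and for each dyadic $J$ starting at $t$, create *advisers* that serve during $J$. One repeats the distribution of level $j-1$. In addition, each living candidate supplies one, a fresh local routine on its cell. Each new adviser $e$ gets weights $w_{e,\eta}=1$ for $\eta=2^{-1},\dots,2^{-n}$.
2. For $j=1,\dots,n$, let $\pi^j_t$ follow adviser $e$ with probability proportional to $\sum_\eta\eta\,w_{e,\eta}$.
3. Play $y_t\sim\pi^n_t$, observe $(C_t,\phi_t)$, and compute all $a^j_t$.
4. At level $j$, multiply $w_{e,\eta}$ by $1+\eta(P_{e,t}-a^j_t)$, where $P_{e,t}$ is the profit of adviser $e$. For a repeating adviser, $P_{e,t}=a^{j-1}_t$.
5. For each $j$, each slope $\varepsilon$ and each $c\in C_t$, create the candidate $(c,t,\varepsilon)$ independently with probability $p_{j,\varepsilon}$.
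6. Update the balances. Delete every candidate whose balance is at most $0$, together with its advisers. Delete the advisers whose interval has ended.

**end for**

*Algorithm 1: Cascaded Mode-Seeking*

---

Step 5 can jump through $C_t$ by geometric skips, so $C_t$ need not be listed.

### 2.2. Relation to Low-Memory Prediction with Experts

Sampling experts into a pool and evicting the poor ones is the common scheme of [19][17][16][3], and [17][16] also stack learners on top of one another. Sampling an item when it occurs and then holding a counter for it comes from [9]. Deleting actions whose regret is nonpositive is used as a tracking heuristic in [5]. Steps 1, 2 and 4 are multi-rate product weights [11] on dyadic intervals [8]. Comparison with the $m$-th best expert is the quantile regret of [4].

Two ingredients appear to be new in this setting. First, a quantile regret bound for one level bounds the *memory* of the next level. The next level can then afford to sample often enough to prove a better quantile bound. Candidates of the same level never affect each other's survival, which removes the dependence problem handled at length in [16].

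Second, the best profit in a continuous cell is not additive over time, and a candidate knows nothing from before its birth. We construct an additive score that it can estimate to within a multiple of $\sqrt V$. The noise in (5) makes this error harmless. The tool is a Gaussian change of measure, as used for boundary-crossing problems in [2].

### 2.3. Performance Analysis

#### 2.3.1 Preliminaries

We begin with the additive score, which is used only in the analysis.

**Lemma 1** *There are numbers $z_t(c)\in[0,n]$, determined by the data and equal to zero unless $c\in C_t$, whose sums $Z_I(c)=\sum_{t\in I}z_t(c)$ satisfy, for every interval $I$,*

$$0\le Z_I-D_I\le2nK_1\sqrt{V_I},\qquad D_I\le V_I,\qquad \Phi_I\le Z_I+K_2\sqrt{V_I}.\tag{6}$$

*In particular, if $c\in C_u$ and $t\ge u$, then*

$$0\le Z_{[u,t]}-D_{(u,t]}\le3nK_1\sqrt{V_{[u,t]}}.\tag{7}$$

*Proof.* Induction on (4) gives $\beta_J-K_1\sqrt{V_J}\le D_J\le V_J$ for every dyadic $J$. For $|J|\ge2$ let $b_J=D_J-D_{J'}-D_{J''}$, so that $0\le b_J\le V_J$. Since $\Phi_J\le\Phi_{J'}+\Phi_{J''}$, (A2) shows that whenever $b_J>0$,

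$$b_J\le(K_1+1)\big(\sqrt{V_{J'}}+\sqrt{V_{J''}}\big)-K_1\sqrt{V_J}\le\big(\sqrt2(K_1+1)-K_1\big)\sqrt{V_J}\le K_1\sqrt{V_J}.$$

Spread each $b_J$ evenly over the hits in $J$. That is, at a hit put $z_t=\sum_{J\ni t}b_J/V_J$, which is at most $n$.

We have $D_I=\sum_{J\subseteq I}b_J$. Hence $Z_I-D_I$ comes from the dyadic $J$ that meet $I$ without lying inside it. There are at most two of each of the $n$ lengths. Each contributes $b_JV_{I\cap J}/V_J\le K_1\sqrt{V_I}$, or nothing if $V_J=0$. This proves the first claim in (6).

Summing over the maximal dyadic subintervals of $I$ gives $D_I\le V_I$ and $\Phi_I\le D_I+(K_1+1)\sqrt{2nV_I}$, which proves the other two. Finally, (7) follows from (6) and $z_u\le n$. ∎

Until Theorem 1, fix a level $j\ge1$ and condition on all randomness of the lower levels. Write $B=B_{j-1}$. Let $A_I$ and $A'_I$ be the sums over $I$ of $a^{j-1}_t$ and $a^j_t$. The sequence $a^{j-1}$ is now fixed, so the births and lifetimes of different candidates at level $j$ are independent.

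Draw in advance the random bits of every local routine that level $j$ might start. Let $\mathcal E$ be the event that all these routines, at most $2(n+1)sN^2$ in number, meet the guarantee in (A2).

**Lemma 2** *(i) If $0\le x\le A_I$, then $A'_I\ge x-K_2\sqrt x$.*

*(ii) On $\mathcal E$, if a candidate $(c,u,\varepsilon)$ is alive after round $t$, then $A'_{(u,t]}\ge D_{(u,t]}(c)$.*

*Proof.* Regard the weights of deleted advisers as frozen. By Step 2, Step 4 preserves the total weight. Thus no weight exceeds the number of pairs $(e,\eta)$ ever created, which is below $e^\Lambda/2$.

Consider an adviser that serves throughout its interval $J$ and earns $P$. For $x\ge-1/2$ we have $\ln(1+x)\ge x-x^2$, and $(P_{e,t}-a^j_t)^2\le P_{e,t}+a^j_t$. Taking logarithms of the final weight gives, for each $\eta$,

$$P-A'_J\le\eta(P+A'_J)+\Lambda/\eta.$$

If $P\ge\max\{2\Lambda,A'_J\}$, take the largest available $\eta\le\sqrt{\Lambda/2P}$. This gives

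$$A'_J\ge P-5\sqrt{\Lambda P},\tag{8}$$

and (8) is trivial in the remaining cases.

For (i), apply (8) to the repeating advisers on the maximal dyadic subintervals of $I$. We get $A'_I\ge A_I-5\sqrt{2n\Lambda A_I}\ge A_I-K_2\sqrt{A_I}$. The claim follows because $A'_I\ge0$ and $x\mapsto\max\{0,x-K_2\sqrt x\}$ is nondecreasing.

For (ii), unfolding (4) writes $D_{(u,t]}$ as a sum of terms $\beta_J-K_1\sqrt{V_J}$ over disjoint dyadic $J\subseteq(u,t]$. On each such $J$ the candidate's routine earns between $\beta_J-K\sqrt{V_J}$ and $V_J$. By (8), $A'_J\ge\beta_J-K_1\sqrt{V_J}$. All other rounds have nonnegative profit. ∎

#### 2.3.2 On Survival Probabilities

Fix a cell $c$, a slope $\varepsilon$ and a time $t$. With independent standard normal $\xi_\tau$, define the walk

$$S_0=0,\qquad S_\tau-S_{\tau-1}=z_\tau(c)-a^{j-1}_\tau-\varepsilon+\sigma\xi_\tau\mathbf 1[c\in C_\tau].$$

Let $M_u=\min_{u\le\tau\le t}S_\tau$ be its future minimum. For $1\le u\le t$ put

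$$\lambda_u=M_u-M_{u-1}=(M_u-S_{u-1})_+.$$

We have $\lambda_u\le(S_u-S_{u-1})_+$, so $\lambda_u=0$ unless $c\in C_u$. For $c\in C_u$, let $q_u$ be the probability that $(c,u,\varepsilon)$, if created, is alive after round $t$.

**Lemma 3** *For $c\in C_u$,*

$$q_u\le3\Pr(\lambda_u\ge K_2)+e^{-\Lambda}\qquad\text{and}\qquad\Pr(\lambda_u>0)\le3q_u+e^{-\Lambda}.$$

*Proof.* Drive the balance and the walk by the same Gaussian vector $\xi$, indexed by the hits $v=1,2,\dots$ in $[u,t]$. By (7), the balance at time $\tau$ differs from $S_\tau-S_{u-1}$ by at most $K_2\sqrt{V_{[u,\tau]}}$.

Let $\theta_v=(2K_2/\sigma)(\sqrt v-\sqrt{v-1})$. Replacing $\xi$ by $\xi+\theta$ raises both quantities by exactly $2K_2\sqrt{V_{[u,\tau]}}$. This has two consequences:

- If the candidate survives under $\xi$, then $\lambda_u\ge K_2$ under $\xi+\theta$.
- If $\lambda_u>0$ under $\xi$, then the candidate survives under $\xi+\theta$.

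It remains to show that $\Pr(\xi+\theta\in E)\le3\Pr(\xi\in E)+e^{-\Lambda}$ for every Borel set $E$. We have

$$\|\theta\|^2\le\frac{4K_2^2}{\sigma^2}(1+\ln N)\le\frac1{2\Lambda}.$$

The density of the shifted law with respect to the original law, evaluated at $\xi+\theta$, is $\exp(\langle\theta,\xi\rangle+\|\theta\|^2/2)$. It is at most $3$ unless $\langle\theta,\xi\rangle>1$. That event has probability at most $\exp(-1/(2\|\theta\|^2))\le e^{-\Lambda}$. ∎

#### 2.3.3 On Memory Size

Call a level with profit sums $A_I$ *$B$-dominant* if, for every interval $I$ and every $x>0$,

$$\#\{c:\ Z_I(c)\ge A_I+x\}\le B|I|/x^2.\tag{9}$$

**Proposition 1** *Suppose that level $j-1$ is $B$-dominant. Fix a slope $\varepsilon$ and a time $t$. With probability at least $1-e^{-\Lambda}$, level $j$ has $O(\mu\Lambda^7)$ living candidates of slope $\varepsilon$ after round $t$.*

*Proof.* For each cell let $Q_c=\sum_{u\le t}\lambda_u=S_t-\min_{0\le u\le t}S_u$. By Lemma 3 and Markov's inequality, the expected number of living candidates is at most

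$$1+\frac{3p_{j,\varepsilon}}{K_2}\sum_c\mathbb E\,Q_c.\tag{10}$$

For $0\le i\le n$, let $W_i$ consist of the last $\min\{t,2^i\}$ rounds up to $t$, and put

$$Y_{c,i}=\max_{u\in W_i}\Big(Z_{[u,t]}(c)-A_{[u,t]}+\sigma\sum_{\tau\in[u,t]:\,c\in C_\tau}\xi_\tau\Big).$$

Grouping the intervals $[u,t]$ by length gives $Q_c\le\sum_i(Y_{c,i}-\varepsilon2^{i-1})_+$.

If $Y_{c,i}\ge x>0$, then one of the following holds.

- Some noise sum is at least $x/2$. By Kolmogorov's inequality this has probability at most $4\sigma^2V_{W_i}(c)/x^2$. The sum of these probabilities over $c$ is at most $4\sigma^2s2^i/x^2\le B2^i/x^2$.
- Some dyadic $J\subseteq W_i$ has $Z_J(c)-A_J\ge x/(4n)$. The dyadic subintervals of $W_i$ have total length at most $(n+1)2^i$. By (9), this case covers at most $16n^2(n+1)B2^i/x^2$ cells.

Hence $\sum_c\Pr(Y_{c,i}\ge x)=O(n^3B2^i/x^2)$. Integrating over $x\ge\varepsilon2^{i-1}$ and summing over $i$ gives $\sum_c\mathbb E\,Q_c=O(n^4B/\varepsilon)$.

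By (3), the quantity (10) is therefore $O(\mu\Lambda^{5/2}n^4)=O(\mu\Lambda^7)$. The number of living candidates is a sum of independent indicators, so the Chernoff bound finishes the proof. ∎

#### 2.3.4 On Regret

The next proposition shows that each level improves on the one below.

**Proposition 2** *Fix an interval $I$ and $m$ distinct cells, each with $Z_I(c)\ge\gamma>0$. Put*

$$h=\frac18\sqrt{\frac{B|I|}{\max\{m,\mu\}}}.$$

*Outside an event of probability at most $e^{-\Lambda}$, the event $\mathcal E$ implies $A'_I\ge\gamma-5h$.*

*Proof.* Write $I=[r,t]$ and $v=2s|I|/\max\{m,\mu\}$. Call one of the $m$ cells *light* if $V_I(c)\le v$. At least $m/2$ of them are light. For $m\ge\mu$ this follows from $\sum_cV_I(c)\le s|I|$, and for $m<\mu$ it follows from $v\ge|I|$.

Since $\gamma>0$, we have $m\le s|I|$ and so $v\ge1$. From $B\ge2^9\sigma^2s$ we get

$$h\ge2\sigma\sqrt v\ge K_2\sqrt{nv}\ge1.\tag{11}$$

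A light cell has $Z_I\le nv$, so $\gamma\le nv$.

If $\gamma\le A_I+4h$, apply Lemma 2(i) with $x=\min\{A_I,\gamma\}$. By (11), $A'_I\ge x-h\ge\gamma-5h$. So assume from now on that $\gamma>A_I+4h$.

Applied to a light cell, (6) gives $\gamma\le|I|+h$. Thus $1\le h\le|I|$, and there is a slope with

$$\frac h{2|I|}<\varepsilon\le\frac h{|I|}.$$

Call $(c,u)$ *early* if $c$ is light, $u\in I$, $c\in C_u$, and

$$Z_{[r,u-1]}(c)\le A_{[r,u-1]}+3h.$$

This condition does not involve the randomness of level $j$.

*One surviving early candidate suffices.* Suppose that $(c,u)$ is early and that $(c,u,\varepsilon)$ is alive after round $t$. Lemma 2(i) with $x=\min\{A_{[r,u-1]},Z_{[r,u-1]}\}$ gives $A'_{[r,u-1]}\ge Z_{[r,u-1]}-4h$. On $\mathcal E$, Lemma 2(ii), (7) and (11) give $A'_{(u,t]}\ge Z_{[u,t]}-h$. Adding the two yields $A'_I\ge\gamma-5h$.

*Such a candidate is likely to exist.* Take a light cell and its walk from Section 2.3.2, shifted so that $S_{r-1}=0$. By Kolmogorov's inequality and (11), the noise sums starting at $r$ stay in $[-h,h]$ throughout $I$ with probability at least $3/4$. With probability at least $3/4$, every $\xi_\tau$ is at most $\sqrt\Lambda$. Suppose that both events occur.

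Then $M_{r-1}\le0$ and $M_t=S_t>2h$. Let $u^*$ be the first time with $M_{u^*}>h$. We have

$$\sum_{u=r}^{u^*}\lambda_u>h,\qquad\lambda_u\le n+\sigma\sqrt\Lambda\le2\sigma\sqrt\Lambda.$$

So at least $h/(2\sigma\sqrt\Lambda)$ times $u\in[r,u^*]$ have $\lambda_u>0$. Each is a hit and satisfies $S_{u-1}=M_{u-1}\le h$. The slope and the noise contribute at most $h$ each in absolute value, so $(c,u)$ is early.

Taking expectations and summing over the light cells gives

$$\sum_{(c,u)\ \mathrm{early}}\Pr(\lambda_u>0)\ge\frac{mh}{8\sigma\sqrt\Lambda}.$$

By Lemma 3, the expected number of early candidates of slope $\varepsilon$ that are created and survive is at least

$$\frac{p_{j,\varepsilon}\,mh}{24\sigma\sqrt\Lambda}-1\ \ge\ \frac{2^{13}\Lambda\,\mu m\,h^2}{48B|I|}-1\ =\ \frac{8\Lambda}3\cdot\frac{\mu m}{\max\{m,\mu\}}-1\ \ge\ \Lambda.$$

The candidates are independent, so the probability that none survives is at most $e^{-\Lambda}$. ∎

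To make the memory bound hold on every run, we add a cap. If any level has more than $C\mu\Lambda^7$ candidates of one slope, where $C$ is a large absolute constant, the algorithm plays the null action from then on.

**Theorem 1** *Assume (A1) and (A2), and let $1\le\mu\le s$. Algorithm 1 keeps $O(\mu\Lambda^{10})$ copies of the local routine and $O(\mu\Lambda^{11})$ other numbers and cell names. With probability at least $1-N^{-3}$, every interval $I$ satisfies*

$$\sup_y\sum_{t\in I}\phi_t(y)-\sum_{t\in I}\phi_t(y_t)\ \le\ 22\,\sigma\sqrt{\frac{s|I|}\mu}\ =\ O\Big(K\Lambda^{5/2}\sqrt{\frac{s|I|}\mu}\Big).$$

*Proof.* We analyze the algorithm without the cap and show that the cap is unlikely to be reached. Level $0$ is $B_0$-dominant, because $\sum_cZ_I(c)^2\le n^2Ns|I|\le B_0|I|$.

At level $j$, apply Proposition 2 to every interval $I$ and every $m\le s|I|$. Take the $m$ cells of largest score and let $\gamma$ be the smallest of their scores, whenever it is positive. Suppose that $\mathcal E$ and all these conclusions hold. If $m$ cells have $Z_I\ge A'_I+x$ with $x>0$, then $x\le\frac58\sqrt{B_{j-1}|I|/m}$. Hence $m\le B_j|I|/x^2$, and level $j$ is $B_j$-dominant.

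Proposition 1 then controls the surviving candidates at every level. The number born in one round with a given level and slope has mean at most $\mu$. It is therefore $O(\mu\Lambda)$ except with probability $e^{-\Lambda}$. Outside these exceptional events the cap is not reached.

At level $n$, the case $m=1$ gives

$$\max_cZ_I(c)\le\sum_{t\in I}a^n_t+20\sigma\sqrt{s|I|/\mu}.$$

By (6), passing from $Z_I$ to $\Phi_I$ costs at most $K_2\sqrt{|I|}$. The draws $y_t$ do not affect the state. By Hoeffding's inequality, passing from expected to realized profit costs at most $\sqrt{\Lambda|I|}$, except with probability $e^{-\Lambda}$. The three terms sum to at most $22\sigma\sqrt{s|I|/\mu}$.

We have excluded at most $(sN)^6$ events, each of probability at most $(sN)^{-10}$. The memory bound follows by counting $n$ levels, $n+1$ slopes, $n+1$ routines per candidate and $n$ weights per adviser. ∎

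**Remark on precision.** Outside the local routines, $O(\log(KsN))$ bits per number suffice. Round the weights upward. Together with the rounding of the $a^j_t$, this at most doubles the total weight, which the proof of Lemma 2 allows. An error of at most $1$ in a balance is covered in Lemma 3 by the gap between $3nK_1$ and $K_2$. Rounding the profits changes the regret by $O(1)$.

### 2.4. A Discrete Example

Let the cells be the symbols of an arbitrarily large alphabet, and pay $1$ for guessing the next symbol of a stream. Then $s=K=1$. Theorem 1 stores polylogarithmically many symbols and counters. On every window $I$, it guesses correctly as often as the most frequent symbol of that window occurs, up to $O(\sqrt{|I|}\log^{5/2}N)$.

By contrast, estimating the largest frequency to within $\delta N$ takes $\Omega(1/\delta)$ bits. This follows from the linear lower bound for the maximum frequency in [1], by repeating each symbol $\Theta(\delta N)$ times. Representing the symbols by distant points gives the same bound for the height of a KDE mode. So the algorithm keeps up with a mode whose height it cannot compute to the same accuracy.

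With $s$ experts that are all hit in every round, Theorem 1 gives the tradeoff $\sqrt{sN/\mu}$ of [16, Theorem 1.1], up to logarithmic factors. That tradeoff is tight by [19]. With $\mu=1$ it gives the interval regret of [3], although [3] also limits the number of experts queried per round to two.

## 3. Application to Kernel Density Mode-Seeking

We count memory in words. A word holds a coordinate of a sample or of a cell, or a number with polylogarithmically many bits.

### 3.1. The Gaussian Kernel

**Theorem 2** *Let $k(u)=e^{-u}$. For every $d\ge1$ and $N\ge8$ there are a number $L=(d\log N)^{O(d)}$ and a randomized one-pass algorithm that uses at most $L$ words of memory and $L$ operations per sample, with the following property. For every sequence $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$ fixed in advance, with probability at least $1-N^{-3}$,*

$$\mathrm{Reg}(I)\le L\sqrt{|I|}\qquad\text{for all intervals }I\subseteq[1,N].$$

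*Proof.* We verify (A1) and (A2). The use of Taylor truncation and polynomial system solving follows the batch algorithm of [14].

*Cells.* Let $R=\lceil\sqrt{\ln N}\rceil$. The cells are the closed cubes of the lattice $R\mathbb Z^d$, treated as disjoint copies. Let $C_t$ consist of a cube containing $\mathbf x_t$ and its neighbors, so $s=3^d$. On every other cube, $k_t\le1/N$. On the cubes of $C_t$, we have $\|\mathbf y-\mathbf x_t\|^2\le4dR^2$.

The Taylor polynomial $T$ of $e^{-u}$ of degree $\ell=\lceil4e^2dR^2\rceil$ has error at most $1/N$ on $[0,4dR^2]$. Put

$$\phi_t(\mathbf y)=\frac{T(\|\mathbf y-\mathbf x_t\|^2)+1/N}{1+2/N}$$

on the cubes of $C_t$, and $\phi_t=0$ elsewhere. Then (A1) holds and $|\phi_t-k_t|\le2/N$. We play the origin in place of the null action, which can only help. So the regret (2) exceeds the regret for the $\phi_t$ by at most $4$.

*Local routine.* We use the perturbed leader method of [13]. On a cube $c$, let $\psi:c\to[-1,1]^F$ list the $F=(2\ell+1)^d$ products of Chebyshev polynomials of degree at most $2\ell$ in each coordinate. The profit at the $v$-th hit in $J$ is $\langle\mathbf w_v,\psi(\mathbf y)\rangle$. Since it is bounded by $1$, we have $\|\mathbf w_v\|_\infty\le2^d$. The routine stores $v$ and $\mathbf W_v=\mathbf w_1+\dots+\mathbf w_v$.

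Let $\Psi(\mathbf W)=\psi(\mathbf y)$, where $\mathbf y$ is a deterministically computed maximizer of $\langle\mathbf W,\psi(\cdot)\rangle$ on $c$, up to additive error $1/N$. A system of $O(d)$ polynomial inequalities of degree $O(d\ell)$ in $d$ variables can be decided in time $(d\ell)^{O(d)}$ times a polynomial in the bit length [18]. Bisection on the value and then on the coordinates therefore finds $\mathbf y$ in time $(d\log N)^{O(d)}$.

After $v-1$ hits, the routine proposes the point belonging to $\Psi(\mathbf W_{v-1}+\sqrt v\,\boldsymbol\rho)$, with a fresh $\boldsymbol\rho$ uniform in $[0,1]^F$. At the end, after $V$ hits, it returns $\beta_J=\langle\mathbf W_V,\Psi(\mathbf W_V)\rangle$.

Fix $\boldsymbol\rho$. Induction on $V$ gives

$$\sum_{v\le V}\big\langle\mathbf w_v+(\sqrt v-\sqrt{v-1})\boldsymbol\rho,\ \Psi(\mathbf W_v+\sqrt v\boldsymbol\rho)\big\rangle\ge\max_{\mathbf y\in c}\langle\mathbf W_V+\sqrt V\boldsymbol\rho,\psi(\mathbf y)\rangle-\frac VN.$$

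Consequently $\sum_v\langle\mathbf w_v,\Psi(\mathbf W_v+\sqrt v\boldsymbol\rho)\rangle\ge\Phi_J-(2F+1)\sqrt V$.

The laws of $\mathbf W_v+\sqrt v\boldsymbol\rho$ and $\mathbf W_{v-1}+\sqrt v\boldsymbol\rho$ are within total variation distance $2^dF/\sqrt v$. So the routine's expected profit is at least $\Phi_J-(2^{d+1}F+2F+1)\sqrt V$. Its profits in different rounds are independent. By Hoeffding's inequality, (A2) holds with

$$K=2^{d+1}F+2F+1+\sqrt\Lambda=(d\log N)^{O(d)}.$$

Theorem 1 with $\mu=1$ completes the proof. ∎

The rate cannot be improved beyond the factor $L$, and randomization is necessary.

**Proposition 3** *Let $k(u)=e^{-u}$ and allow unlimited memory and time. Every algorithm has expected regret at least $\sqrt{N/8}-1/2$ on some sequence of length $N$. Every deterministic algorithm has regret at least $N/2-1$ on some sequence of length $N$.*

*Proof.* Take two points at distance $2\sqrt{\ln N}$. At any $\mathbf y$, one of their two kernels is at most $1/N$.

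If each sample is one of the two points chosen by a fair coin, any algorithm earns at most $(N+1)/2$ in expectation. By Khintchine's inequality, the more frequent point earns at least $N/2+\sqrt{N/8}$ in expectation.

Against a deterministic algorithm, let $\mathbf x_t$ be the point farther from $\mathbf y_t$. This sequence can be computed in advance. The algorithm earns at most $1$, while one of the two points earns at least $N/2$. ∎

Theorem 2 also gives a direct comparison between one pass and batch optimization, which was the subject of the experiments in [21].

**Corollary 1** *Let $k(u)=e^{-u}$. Present any data set in uniformly random order to the algorithm of Theorem 2, and return $\mathbf y_\tau$ for a uniformly random $\tau$. Then*

$$\mathbb E\,\hat f(\mathbf y_\tau)\ge\max_{\mathbf y}\hat f(\mathbf y)-(L+3)/\sqrt N.$$

*Proof.* Let $\hat f_t$ be the KDE of the last $N-t+1$ samples. Given the earlier samples and $\mathbf y_t$, the mean of $k_t(\mathbf y_t)$ is $\hat f_t(\mathbf y_t)$. Each kernel has norm $1$ in the Gaussian reproducing kernel Hilbert space, whose norm dominates the supremum norm. The variance bound for sampling without replacement therefore gives $\mathbb E\|\hat f_t-\hat f\|_\infty\le(N-t+1)^{-1/2}$. These errors sum to at most $2\sqrt N$, and the expected regret is at most $L\sqrt N+1$. ∎

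### 3.2. The Epanechnikov Kernel

Piecewise linear profiles are the most favorable case in the local analysis of [21]. For global regret in high dimension the order is reversed, assuming the randomized Exponential Time Hypothesis (rETH). We use rETH through the following consequence [12]: for some $\delta_0>0$, no bounded-error algorithm decides 3-colorability of $\nu$-vertex graphs in time $O(2^{\delta_0\nu})$. Our reduction is in the spirit of the dimension-dependent lower bounds for sums of ReLU functions in [10].

**Theorem 3** *Let $k(u)=(1-u)_+$ and fix $d\ge2$. All sequences are fixed in advance.*

*(i) A randomized algorithm with $\mathrm{polylog}\,N$ memory and time per sample has $\mathrm{Reg}([1,N])\le N^{1-2/(d+4)}\,\mathrm{polylog}\,N$ with probability at least $1-N^{-3}$ on every sequence.*

*(ii) Assume rETH. There is a constant $C$, independent of $d$, with the following property. If an algorithm with $O(N)$ time per sample has expected regret $O(N^{1-\alpha})$ on every sequence in $\mathbb R^d$, where $0<\alpha\le1$, then $\alpha\le C/d$.*

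*Proof.* (i) Take the points of $\delta\mathbb Z^d$ as cells. Let $C_t$ be those in the cube of side $2$ centered at $\mathbf x_t$, so $s=O(\delta^{-d})$ and $K=1$.

Let $G=\sum_tk_t$, with maximizer $\mathbf y^*$. The function $G(\mathbf y)+N\|\mathbf y\|^2$ is convex. Hence, for some vector $\boldsymbol\zeta$,

$$G(\mathbf y)\ge G(\mathbf y^*)+\langle\boldsymbol\zeta,\mathbf y-\mathbf y^*\rangle-N\|\mathbf y-\mathbf y^*\|^2,$$

and maximality of $\mathbf y^*$ forces $\boldsymbol\zeta=0$. So restricting to the grid loses at most $d\delta^2N/4$. Apply Theorem 1 with $\mu=1$ and $\delta=N^{-1/(d+4)}$.

(ii) *From colorings to a quadratic penalty.* Split the $\nu$ vertices into $d$ equal groups, adding isolated vertices if needed. Number the colorings of each group by $[q]=\{0,\dots,q-1\}$, where $q=3^{\lceil\nu/d\rceil}$. We may assume $q\ge d$. Define vectors $\boldsymbol\omega$ and integer sets $T_{\boldsymbol\omega}$ as follows:

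- $\mathbf e_i$, with the set $[q]$;
- $\mathbf e_i+q\mathbf e_j$ for $i<j$, with the set of $a+qb$ such that $(a,b)\in[q]^2$ properly colors the union of groups $i$ and $j$;
- $q\mathbf e_i-\mathbf e_j$ for $i<j$, with the set $\{qa-b:a,b\in[q]\}$.

If some set is empty, the graph is not 3-colorable. Otherwise put

$$E(\mathbf z)=\sum_{\boldsymbol\omega}\mathrm{dist}(\langle\boldsymbol\omega,\mathbf z\rangle,T_{\boldsymbol\omega})^2.$$

A proper coloring gives a zero of $E$. Conversely, suppose $E(\mathbf z)<1/(16q^2)$. Then each $z_i$ is within $1/(4q)$ of some $a_i\in[q]$. Each integer $a_i+qa_j$ is at distance less than $1$ from its set, and so belongs to it. Thus rounding $\mathbf z$ gives a proper coloring.

*From the penalty to ReLU functions.* We have $\sum\boldsymbol\omega\boldsymbol\omega^T=\kappa\mathbf I$ with $\kappa=1+(d-1)(1+q^2)$. Also,

$$u^2-\mathrm{dist}(u,T)^2=\max_{b\in T}(2bu-b^2)$$

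is convex and piecewise linear in $u$. So $-E(\mathbf z)/\kappa$ is $-\|\mathbf z\|^2$, plus an affine function, plus a positive combination of ReLU functions. A translation by some $\mathbf z_0$ removes the linear term and gives

$$H(\mathbf z):=-\|\mathbf z\|^2+\sum_l2w_l\big(\langle\mathbf n_l,\mathbf z\rangle-\theta_l\big)_+=H^*-E(\mathbf z_0+\mathbf z)/\kappa.$$

Here the $\mathbf n_l$ are unit vectors, $w_l>0$, and $H^*$ is a constant. There is $P=q^{O(1)}$, with an absolute exponent, that bounds the number of terms, $\sum_lw_l$, every $|\theta_l|$, the number $16\kappa q^2$, and $\|\mathbf a-\mathbf z_0\|$ for all $\mathbf a\in[q]^d$.

*From ReLU functions to a KDE.* Let $\tau=1/(8P^4)$. Put weight $1$ at the origin and weight $\tau w_l$ at $(1+\tau\theta_l)\mathbf n_l$. The weighted kernel sum $f$ satisfies

$$f(\tau\mathbf z)=(1-\tau^2\|\mathbf z\|^2)_++\tau^2\sum_lw_l\Big(2\big(\langle\mathbf n_l,\mathbf z\rangle-\theta_l\big)-\tau\|\mathbf z-\theta_l\mathbf n_l\|^2\Big)_+.$$

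Thus $f(\tau\mathbf z)\le1+\tau^2H(\mathbf z)$ when $\|\tau\mathbf z\|\le1$. Outside the unit ball $f\le1/2$, whereas $f(\mathbf 0)\ge1$.

If the graph is 3-colorable, evaluation at a coloring gives

$$\max f\ge1+\tau^2H^*-4\tau^3P^3=1+\tau^2\Big(H^*-\frac1{2P}\Big).$$

Any $\mathbf y$ with $f(\mathbf y)\ge\max f-\tau^2/(4P)$ then satisfies $E(\mathbf z_0+\mathbf y/\tau)\le3\kappa/(4P)<1/(16q^2)$, and so yields a proper coloring. The total weight is at most $2$. After normalizing it to $1$, additive accuracy $\Delta=\tau^2/(8P)=q^{-O(1)}$ suffices. Rounding the points and weights to $O(\log q)$ bits changes the normalized function by at most $\Delta/10$.

*From regret to a coloring.* Feed $N$ independent samples from this distribution to the online algorithm. Since $\mathbf y_t$ is independent of $\mathbf x_t$, the expected suboptimality of a uniformly chosen $\mathbf y_t$ is $O(N^{-\alpha})$. For a suitable $N=O(\Delta^{-1/\alpha})$, Markov's inequality shows that some $\mathbf y_t$ has accuracy $\Delta/2$ with probability at least $2/3$.

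Rounding and checking every $\mathbf y_t$ therefore decides 3-colorability in time $N^2q^{O(1)}=2^{O(\nu/(\alpha d))}$, up to a factor independent of $\nu$. The constant in the exponent is absolute, so rETH forces $\alpha d=O(1)$. ∎

## 4. Conclusion and Future Work

For the Gaussian kernel in fixed dimension, and for data fixed in advance, an algorithm with a polylogarithmic state can follow the global mode of every time window. Its regret is within polylogarithmic factors of the best possible with the entire data set in memory. The underlying theorem applies whenever the profits are fixed in advance, each sample affects few regions, and each region can be learned separately. Under rETH, no fast algorithm attains a square-root rate for the Epanechnikov kernel in large fixed dimension.

Our constants and logarithmic powers are large, and we make no claim of practical speed. The Gaussian bounds are exponential in $d$, and the best joint dependence of memory and regret on $d$ is open. The exact regret exponent for the Epanechnikov kernel in low dimension is also open.

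## References

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58(1):137–147, 1999.

[2] F. Aurzada and S. Dereich. Universality of the asymptotics of the one-sided exit problem for integrated processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49(1):236–251, 2013.

[3] V. Braverman, S. Garg, C. Wang, D. P. Woodruff, and S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533, 2026.

[4] K. Chaudhuri, Y. Freund, and D. Hsu. A parameter-free hedging algorithm. In *Neural Information Processing Systems*, 2009.

[5] K. Chaudhuri, Y. Freund, and D. Hsu. An online learning-based framework for tracking. In *Uncertainty in Artificial Intelligence*, 2010.

[6] Y. Cheng. Mean shift, mode seeking, and clustering. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 17:790–799, 1995.

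[7] D. Comaniciu and P. Meer. Mean shift: A robust approach toward feature space analysis. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 24(5):603–619, 2002.

[8] A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. In *International Conference on Machine Learning*, 2015.

[9] C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *ACM SIGCOMM*, 2002.

[10] V. Froese, C. Hertrich, and R. Niedermeier. The computational complexity of ReLU network training parameterized by data dimensionality. *Journal of Artificial Intelligence Research*, 74:1775–1790, 2022.

[11] P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. In *Conference on Learning Theory*, 2014.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

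[13] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

[14] J. C. H. Lee, J. Li, C. Musco, J. M. Phillips, and W. M. Tai. Finding the mode of a kernel density estimate. arXiv:1912.07673, 2019.

[15] A. Pacchiano, N. S. Chatterji, and P. L. Bartlett. Online learning with kernel losses. arXiv:1802.09732, 2018.

[16] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. In *IEEE Symposium on Foundations of Computer Science*, 2023. arXiv:2303.01673.

[17] B. Peng and F. Zhang. Online prediction in sub-linear space. In *ACM-SIAM Symposium on Discrete Algorithms*, 2023.

[18] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation*, 13(3):255–299, 1992.

[19] V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. In *ACM Symposium on Theory of Computing*, 2022.

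[20] A. S. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. In *Algorithmic Learning Theory*, 2020.

[21] X.-T. Yuan and S. Z. Li. Stochastic gradient kernel density mode-seeking. In *IEEE Conference on Computer Vision and Pattern Recognition*, 2009.
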